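\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\dL}{\ensuremath{d\mathcal{L}}}
\newcommand{\HABS}{\texttt{HABS}}
\newcommand{\trans}{\mathsf{trans}}
\newcommand{\pr}{\mathsf{pr}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\post}{\mathsf{post}}
\newcommand{\fin}{\mathsf{fin}}
\newcommand{\ode}{\mathsf{ode}}
\newcommand{\chk}{\mathsf{chk}}
\newcommand{\havoc}{\mathsf{havoc}}
\newcommand{\true}{\mathsf{true}}
\newcommand{\cll}{\mathtt{cll}}
\newcommand{\tm}{\mathtt{t}}
\newcommand{\wneg}{\widetilde{\neg}}

\title{A Short Soundness Proof for\\ Corrected Post-Region Obligations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
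\maketitle

\begin{abstract}
We give a short soundness proof for Kamburjan's post-region verification of Hybrid Active Objects.
His main theorem says that, given sound post-regions, one valid \dL{} formula per method, constructor and main block guarantees all invariants and contracts in locally terminating, time-divergent runs.
As printed, the theorem is false: two small programs expose two independent errors in the translation of \texttt{await}.
We correct this one clause and prove the full conclusion for every locally terminating run, time-divergent or not.
The proof has one lemma, about a single solution of a differential equation, and then examines the first check that fails in a run.
Gaps in the printed semantics are filled by stated conventions; in particular, blocking durations are fixed and non-negative.
If every \texttt{await} begins a method and has a differential guard, the corrected and printed obligations are equivalent.
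\end{abstract}

\section{Introduction}\label{sec:intro}
Software that controls physical devices is often spread over many communicating components, and one would like to verify it a method at a time.
For discrete programs this is done with object invariants.
\citet{K23} extends the technique to Hybrid Active Objects, whose fields keep evolving while no code runs.
A method that gives up control must show that the dynamics preserve the invariant within a \emph{post-region}, a set that contains the states passed until the next process takes over.
His main result, Theorem~1 of that article, is that every sound choice of post-regions gives a sound verification system.
We call the article \emph{the source}, and our subject is the proof of that theorem.

\paragraph{Challenge.}
For a method body $s$, invariant $I$, dynamics $\ode$ and post-region $\psi$, the proof obligation has roughly the form
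\[ I \rightarrow [\trans(s)]\big(I \wedge [\ode \,\&\, \psi]\,I\big). \]
The translated body $\trans(s)$ makes a similar check wherever the method suspends, and it assumes $I$ wherever the method resumes.
Processes interleave, so each relies on checks made by the others, and a soundness proof has to break this circle.

The source uses two inductions.
The first runs over the trace of an object, cut at scheduling points and again at time advances, and proves a lemma with three hypotheses and five conclusions.
The second runs over the global execution and distinguishes four kinds of transition.

\paragraph{First Failures.}
We instead evaluate the checks in the actual run.
Whenever an object stops computing, it has just made a check, and that check alone keeps it safe until it computes again.
So it is enough that no check fails.
If some check does, we take the first.
The process that makes it has so far assumed only true things, and its own execution refutes its proof obligation.
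The argument follows a single process.
It needs no decomposition of traces and no case analysis of global transitions.

\paragraph{First Failures for Hybrid Active Objects.}
Both halves of this argument break on the printed translation of \texttt{await}, and so does the theorem.
For a guard that is not differential, the check says nothing about the dynamics.
Moreover, a failed check only raises a flag, and a later assumption can discard the execution before the flag is read.
No proof of the literal statement is therefore possible.
We make two small changes to this clause, both in line with the explanations that the source gives for it.

\paragraph{Contributions.}
We contribute (1) a short proof of the soundness theorem for the corrected obligations and all locally terminating runs, under the semantic conventions of Sec.~\ref{sec:habs}, and
(2) counterexamples showing that neither correction can be left out.
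We also describe two classes of programs for which the printed obligations are sound.

\paragraph{Structure.}
Secs.~\ref{sec:logic} and~\ref{sec:habs} recall the logic and the language.
Sec.~\ref{sec:region} states the obligations and the counterexamples; the whole proof of the theorem is in Sec.~\ref{sec:sound}.
Earlier work is discussed in Sec.~\ref{sec:related}, and Sec.~\ref{sec:conclusion} closes.

\paragraph{Origin of Material.}
The language, the obligations and the notions of soundness are Kamburjan's \citep{K21,K23}.
We restate them, but use none of his lemmas.
Arguing from the earliest violation is a classical device of assume-guarantee reasoning \citep{MC81,AL95}.

\section{Preliminaries: Differential Dynamic Logic}\label{sec:logic}
We need only the semantics of \dL{} \citep{P12}.
A \emph{hybrid program} $\alpha$ relates valuations of real variables, and we call a related pair an \emph{execution} of $\alpha$.
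The programs are assignment $v := e$, arbitrary assignment $v := *$, sequence $\alpha;\beta$, choice $\alpha\cup\beta$, iteration $\alpha^*$, and the following two.
The test $?\varphi$ changes nothing if $\varphi$ holds and has no execution otherwise.
The evolution $\{\ode \,\&\, \psi\}$ follows a solution of $\ode$ over any interval $[0,u]$ on which $\psi$ holds throughout.
The constructs $\mathsf{if}$ and $\mathsf{while}$ are definable and have their usual meaning.

The formula $[\alpha]\varphi$ holds in $\sigma$ if every execution of $\alpha$ from $\sigma$ ends in a model of $\varphi$.
In particular, it holds if there is no execution.
A formula is \emph{valid} if it holds in all valuations.

The \emph{weak negation} $\wneg e$ of a Boolean combination $e$ of inequalities is obtained from $\neg e$ by pushing negations inward and making strict inequalities weak.
Thus $\neg e$ implies $\wneg e$.
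Terms are continuous, so along a solution of an ODE the formula $\wneg e$ holds on a closed set of times.

\section{Hybrid Active Objects}\label{sec:habs}
This section describes the language \HABS{} as used in Sec.~4 of the source.

\subsection{Syntax}
A program consists of classes and a main block.
A class has fields, a constructor and methods.
Its \emph{physical} fields are governed by a differential equation $\ode$.
We call methods, constructors and the main block \emph{bodies}.
Their statements and guards are as follows, where $v$ is a field or local variable and $p$ identifies a program point:
\begin{align*}
s ::={}& v = e \mid s;s \mid \mathtt{if}(e)\{s\}\,\mathtt{else}\,\{s\} \mid \mathtt{while}(e)\{s\} \\
 &\mid v = e!m(\bar e) \mid v = \mathtt{new}\ C(\bar e) \mid v = e.\mathtt{get} \mid \mathtt{duration}(e) \mid \mathtt{await}_p\ g\\
g ::={}& \mathtt{diff}\ e \mid \mathtt{duration}(e) \mid e?
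\end{align*}
Every method begins with an \texttt{await}, its \emph{leading} one.
We read a final $\mathtt{return}\ e$ as an assignment to a local variable \texttt{result}, and field initializers as the first assignments of the constructor.
Unused targets $v$ and empty branches may be omitted.
The main block runs on an object without fields.
Programs are well-typed, and expressions are defined wherever they are evaluated.

\subsection{Runtime Semantics}
A \emph{process} executes one body on one object.
Its \emph{state} consists of its local variables and the fields of the object, and we treat states as \dL{} valuations.
An object has any number of waiting processes and at most one active process.
Without an active process it is \emph{idle}.
A \emph{run} starts with the main block active and is a sequence of steps of the following kinds.
\begin{description}
\item[Computation.] An active process executes an assignment, selects a branch, or unfolds or leaves a loop.
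\item[Calls and creation.] A call stores a fresh future in $v$ and sends a message.
On delivery, the message becomes a process waiting at its leading \texttt{await}.
A \texttt{new} stores in $v$ a fresh object whose constructor is active at once.
In both cases the parameters receive the values of the arguments.
\item[Release.] The active process makes its object idle, either by starting to wait at a non-leading \texttt{await}, or by terminating, which resolves its future.
\item[Activation.] An idle object activates a waiting process whose guard holds, and this completes the \texttt{await}.
The three guards ask, respectively, that $e$ is true, that $e$ time units have passed, and that the future $e$ is resolved.
A leading \texttt{await} counts as both begun and completed by the first activation.
\item[Blocking.] At $e.\mathtt{get}$ or $\mathtt{duration}(e)$ the process stays active and \emph{blocks} its object.
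It continues once the future $e$ is resolved, or after exactly $e$ time units, respectively.
A \texttt{get} then assigns the value of the future to $v$.
\item[Time.] Time passes only when every object is idle or blocked.
While an object remains so, its physical fields follow one solution of its $\ode$, starting from the values they had when it became so.
Guards are \emph{urgent}: time does not advance from a state in which an idle object has a waiting process with a true \texttt{diff} guard.
\end{description}
Apart from the passing of time, only the active process of an object changes its fields.
Local variables are private to their process.
After the last step of a finite run, time passes forever.

\paragraph{Conventions.}
In two places we follow the prose of the source, because its rules leave a gap.
First, it has no rule for the statement $\mathtt{duration}(e)$.
We take $e$ to denote a fixed length of time, so it is non-negative and mentions no physical field.
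Any other argument can first be copied to a local variable and truncated at $0$.
Second, its rules solve the ODE anew only at a release.
We let blocked objects, too, evolve from their current field values, and let expressions read these values, as its examples and its translation presuppose.

\subsection{Runs and Pauses}
A run is \emph{locally terminating} if each of its processes terminates.
It may still be infinite and have infinitely many processes.
The \emph{initial state} of a process is its state at the moment it first becomes active.

\begin{definition}[Pause]
Each release and each step that blocks an object \emph{opens a pause} of that object.
The pause lasts until the next activation on the object, or until the blocked process continues, respectively.
Its states are those that the object passes in this period, including the first and, if the pause ends, the one in which computation resumes.
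\end{definition}
A pause may have length zero.
Every state in which an object is idle, and every state it passes while time advances, belongs to a pause.

\section{Post-Regions and Their Soundness}\label{sec:region}
We now state the verification system, show where it needs correction, and prove the corrected system sound.

\paragraph{Specification.}
Each class has an invariant $I$ over its fields.
Each body $b$ has a pre-condition $\pre_b$ over its parameters and a post-condition $\post_b$ over the fields and \texttt{result}.
For the constructor of $C$ these are the creation condition $\pre_C$ and $\true$.
For the main block all three formulas are $\true$.
Below, $I$ and $\ode$ refer to the class at hand.

\begin{definition}[Safe Run]\label{def:safe}
A run is \emph{safe} if each object satisfies its invariant throughout all its pauses, and each process satisfies its pre-condition in its initial state and its post-condition on termination.
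\end{definition}

A \emph{post-region generator} $\Psi$ assigns a formula to each body and each program point, with $\Psi(\mathtt{main})=\true$.
The formula may mention the fields and a clock $\tm$.

\begin{definition}[Sound Post-Regions]\label{def:region}
$\Psi$ is \emph{sound for a run} if the following holds for every pause of positive length, where $\tm$ is the time since the pause was opened.
If the pause is opened by the termination of body $b$, then $\Psi(b)$ holds throughout it.
If it is opened by $\mathtt{await}_p$, then $\Psi(p)$ holds throughout it.
\end{definition}

The source calls $\Psi$ sound if this holds in all runs (its Defs.~13 and~14).
Here we count constructors as methods, and we end its suspension-subtraces in the first state of the next process, as its proof does.
Its Theorem~1 claims that for sound $\Psi$ and valid obligations, in every locally terminating and time-divergent run, contracts are met and invariants hold whenever an object is idle or time advances.
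A safe run has all these properties.

\subsection{Proof Obligations}
The obligations use two variables that do not occur in programs, invariants or contracts: the clock $\tm$ and a failure flag $\cll$.
The program $\havoc$ assigns arbitrary values to all fields, and $\havoc^{\mathsf{ph}}$ does so to the physical ones.
We abbreviate
\begin{align*}
\pr(\psi) &= I \wedge [\tm := 0; \{\ode, \tm' = 1 \,\&\, \psi\}]\,I, \\
\fin_b &= \post_b \wedge \pr(\Psi(b)),\\
\chk(\varphi,\alpha,\xi) &= \{?\varphi;\ \alpha;\ ?\xi\} \cup \{?\neg\varphi;\ \cll := 1;\ \alpha\}.
\end{align*}
In the last line we call $\varphi$ the \emph{check}, $\alpha$ the \emph{effect} and $\xi$ the \emph{assumption}.

\begin{definition}[Proof Obligations]\label{def:scheme}
The obligation of a body $b$ with code $s_b$ is
\[ A_b \wedge \cll \doteq 0 \rightarrow [\trans(s_b)]\,(\cll \doteq 0 \wedge \fin_b), \]
where $A_b$ is $I \wedge \pre_b$ for a method and $\pre_b$ otherwise.
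The translation $\trans$ maps assignments, sequences, branches and loops to their \dL{} counterparts and the empty statement to $?\true$.
Furthermore,
\begin{align*}
\trans(v = e!m(\bar e)) &= \chk\big(\pre_m(\bar e),\ v := *,\ \true\big)\\
\trans(v = \mathtt{new}\ C(\bar e)) &= \chk\big(\pre_C(\bar e),\ v := *,\ \true\big)\\
\trans(\mathtt{duration}(e)) &= \chk\big(\pr(\tm \le e),\ \{\tm := 0; \{\ode, \tm' = 1 \,\&\, \tm \le e\}; ?\tm \ge e\},\ \true\big)\\
\trans(v = e.\mathtt{get}) &= \chk\big(\pr(\true),\ \havoc^{\mathsf{ph}},\ I\big);\ v := *\\
\trans(\mathtt{await}_p\ g) &= \chk\big(\pr(\Psi(p) \wedge N_g),\ \{\havoc; ?\trans(g)\},\ J\big).
\end{align*}
Here $\trans(\mathtt{diff}\ e) = e$, and $\trans(g) = \true$ for the other guards.
The \emph{printed} obligations have $N_g = \wneg\trans(g)$ and $J = I$.
The \emph{corrected} obligations differ in two points:
\begin{itemize}
\item[\textup{(C1)}] $N_g = \true$ if $g$ is not a \texttt{diff} guard;
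\item[\textup{(C2)}] $J = (\cll \doteq 0 \rightarrow I)$.
\end{itemize}
\end{definition}

Up to regrouping and a redundant reset of $\tm$, the printed obligations are those of Def.~11 of the source.
Correction (C1) agrees with its remark that a duration guard does not bound the time spent in suspension.
Correction (C2) serves its stated intention that a failed check makes verification fail, and it only affects executions in which a check has already failed.

\subsection{Counterexamples}\label{sec:counter}
Both examples use the following program, with invariant $\mathtt{x} \ge 0$ and trivial contracts.
We take $\Psi = \true$ everywhere, which is always sound.
The obligations of the constructor and the main block are valid.
\begin{verbatim}
  class C {
    physical { Real x = 0: x' = y;  Real y = 0: y' = 0;  Real c = 0: c' = 1; }
    { this!m(); }
    Unit m(){ await diff true; BODY }
  }
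  { new C(); }
\end{verbatim}

\begin{example}[An Empty Check]\label{ex:empty}
Let \textup{\texttt{BODY}} be
\begin{center}\upshape\ttfamily
x = 0; y = -1; await duration(1); x = 0; y = 0; this!m();
\end{center}
Without \textup{(C1)}, both \texttt{await} statements have $N_g = \wneg\true = \mathsf{false}$.
Their checks reduce to $\mathtt{x}\ge 0$ and succeed.
The method ends with $\mathtt{x} = \mathtt{y} = 0$, so its obligation is valid, with or without \textup{(C2)}.
In a run, each process of \texttt{m} terminates after one time unit, during which the object is idle and \texttt{x} falls to $-1$.
\end{example}

\begin{example}[A Hidden Failure]\label{ex:hidden}
Let \textup{\texttt{BODY}} be
\begin{center}\upshape\ttfamily
x = -1; c = 0; await diff c >= 1;\\
x = 0; y = 0; this!m(); await diff x <= -1;
\end{center}
All guards are differential, so \textup{(C1)} has no effect.
The last \texttt{await} is reached with $\mathtt{x} = \mathtt{y} = 0$, and its check succeeds.
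Without \textup{(C2)}, the translation then tests both $\mathtt{x} \le -1$ and $\mathtt{x} \ge 0$.
It has no execution at all, and the obligation is valid.

In a run, each process of \texttt{m} leaves the object idle for one time unit with $\mathtt{x} = -1$.
It then calls its successor and waits.
The successor immediately sets \texttt{x} to $-1$ and suspends, which lets the older process terminate.
\end{example}

In both examples the runs are locally terminating and time-divergent.
Each therefore refutes the printed theorem, and together they show that neither correction suffices alone.
Ex.~\ref{ex:hidden} also locates a gap in the original proof.
The lemma in Appendix~A.1 of the source assumes the invariant at \emph{all} reactivations of a process, whereas the induction that applies it supplies only the past ones.

\subsection{Soundness}\label{sec:sound}
We attach the checks of the corrected obligations to the steps of a run.
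A process \emph{makes} the check of a statement when it begins that statement, and it makes the check $\fin_b$ when it terminates body $b$.
Checks are evaluated in the current state of the process and do not depend on $\cll$ or $\tm$.
Each step makes at most one check, and a step that opens a pause always makes one.

\begin{lemma}[Pauses]\label{lem:pause}
Let $\Psi$ be sound for a run.
If the check made on opening a pause holds, then $I$ holds throughout that pause.
\end{lemma}
\begin{proof}
The check has a conjunct $\pr(\psi)$, which gives $I$ at time $0$ of the pause.
It also gives $I$ at any later time $u$ of the pause, provided that $\psi$ holds on $[0,u]$, with $\tm$ the elapsed time.
For \texttt{get} and \texttt{duration} this is clear, as $\psi$ is $\true$ or $\tm \le e$.
For a release, $\psi$ is $\Psi(b)$ or $\Psi(p) \wedge N_g$, and the post-region holds by Def.~\ref{def:region}.
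Finally, $N_g$ is $\true$ unless $g = \mathtt{diff}\ e$.
In that case $e$ is false on $[0,u)$ by urgency, so $N_g = \wneg e$ holds on $[0,u)$ and, by closedness, at $u$.
\end{proof}

\begin{theorem}\label{thm:main}
Let the corrected obligations of a program, as in Sec.~\ref{sec:habs}, be valid.
Then every locally terminating run for which $\Psi$ is sound is safe.
\end{theorem}
\begin{proof}
It suffices to show that all checks in the run hold.
Invariants then follow from Lemma~\ref{lem:pause}, post-conditions are part of $\fin_b$, and a pre-condition is checked by the caller or creator on the very values it passes.

Suppose that the first failing check is made in step $n$, by a process $P$ with body $b$.
Every activation ends a pause opened by an earlier step, so Lemma~\ref{lem:pause} gives:
\begin{equation}\label{eq:rely}
\text{$I$ holds at every activation of $P$ up to and including step $n$.}
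\end{equation}
The call or creation that started $P$, if any, also precedes step $n$.
Hence the initial state of $P$ satisfies $A_b$.

Extend the states of $P$ by $\cll$, which starts at $0$ and becomes $1$ when the check of one of its statements fails.
We claim that between statements, if $r$ is the code that $P$ has left to execute, its state satisfies
\begin{equation}\label{eq:rest}
[\trans(r)]\,(\cll \doteq 0 \wedge \fin_b).
\end{equation}
Initially this follows from the obligation of $b$.
Selecting a branch and unfolding or leaving a loop preserve it, by the meaning of $\mathsf{if}$ and $\mathsf{while}$.
If $P$ executes any other statement $s$, passing from $\sigma$ to $\sigma'$, it is enough that $\trans(s)$ has an execution from $\sigma$ to $\sigma'$.
We may ignore $\tm$, which is reset before every use.
For an assignment the claim is immediate.
Otherwise, take the first branch of $\chk$ if the check holds in $\sigma$ and the second if not.
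This gives $\cll$ the right value, and it remains to match the effect and the assumption.
\begin{itemize}
\item A call or creation changes only $v$.
\item In $\mathtt{duration}(e)$ the fields follow $\ode$ for $e$ time units, as they do in the effect.
\item In a \texttt{get} only physical fields change before $v$ is assigned.
If the check holds, then $I$ holds at that moment by Lemma~\ref{lem:pause}.
\item In an \texttt{await} only fields change, and $\trans(g)$ holds in $\sigma'$.
If $\cll$ is $0$ in $\sigma'$, then step $n$ is still to come, and $I$ holds in $\sigma'$ by~\eqref{eq:rely}.
Thus $J$ holds.
\end{itemize}
This proves the claim.
Since $P$ terminates, \eqref{eq:rest} eventually holds with $r$ empty.
Then $\cll \doteq 0 \wedge \fin_b$ says that every check made by $P$ holds, a contradiction.
\end{proof}

\subsection{Discussion}\label{sec:discussion}
Theorem~\ref{thm:main} allows any sound generator, any number of objects and processes, and loops, blocking and suspension anywhere in a body.
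It does not use time-divergence.
It also shows where the printed obligations can be trusted.

\paragraph{Leading Suspension.}
Suppose that every \texttt{await} is a leading one and has a \texttt{diff} guard.
Then (C1) does not apply, and (C2) changes nothing because $J$ is tested only when $\cll$ is $0$.
For these programs, which may contain loops, \texttt{get} and \texttt{duration}, Theorem~\ref{thm:main} holds for the printed obligations.

\paragraph{Total Translations.}
Call a statement \emph{total} if its translation has an execution from every valuation.
Total statements cannot hide a failure, so neither (C2) nor termination is needed for them.

\begin{proposition}\label{prop:total}
Form the obligations of a program, as in Sec.~\ref{sec:habs}, with \textup{(C1)} only.
If they are valid and all statements of the program are total, then every run for which $\Psi$ is sound is safe.
\end{proposition}

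The appendix has the short proof.
If all guards are differential, these are again the printed obligations.
Totality holds, for example, if there are no loops and no \texttt{duration} statements and, whatever the local variables hold, each guard can be satisfied together with $I$ by some values of the fields.

\section{Related Work}\label{sec:related}
\paragraph{Post-Regions.}
\HABS{} is presented by \citet{KMH22}.
Post-regions were introduced by \citet{K21}, and the general theorem is from \citet{K23}, whose proof is modeled on Behavioral Program Logic \citep{K19}.
That proof already matches each statement with its translation, and our four cases go back to it.
What we replace is the surrounding argument, with its families of subtraces and its induction over global transitions.
\citet{KL23} build a type system for delegated control on the theorem.
They restate the same translation of \texttt{await} and cite the source for soundness, so the corrections concern that restatement as well.
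We know of no other proof of the general theorem and of no earlier report of the two errors.

\paragraph{Assume-Guarantee Reasoning.}
Resolving circular assumptions by their order in time goes back to \citet{MC81}.
\citet{AL95} point out that a plain implication from assumption to guarantee lets a component misbehave first and be excused by a later fault of its environment.
Ex.~\ref{ex:hidden} is an instance of this, and (C2) applies their remedy: an assumption that breaks later no longer excuses a failure.

\paragraph{Verification by Translation.}
\citet{FFQ02} reduce a multithreaded program to one sequential program per thread by means of an environment assumption.
\citet{PDBMS24} validate translations into an intermediate language by simulating failing executions with failing executions, which is also the pattern of our proof.
In their target language a failed assertion ends the execution at once.
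A \dL{} flag is read only at the end, which is why we follow the failing process until it terminates.

\section{Conclusion}\label{sec:conclusion}
With the translation of \texttt{await} corrected, soundness for locally terminating runs comes down to two facts.
A successful check protects the pause that it opens, and the first unsuccessful check refutes the obligation of the process that makes it.
Soundness of the post-regions and urgency are used only for the first fact.

\paragraph{Future Work.}
Our counterexamples concern the printed scheme.
We have not examined whether its implementation, \texttt{Chisel}, generates the same formulas.
That question, and a machine-checked version of the semantics and the proof, are natural next steps.

\appendix
\section{Proofs}
\subsection{Proof for Proposition~\ref{prop:total}}
\begin{proof}
Correction (C2) does not alter the checks, so Lemma~\ref{lem:pause} still applies.
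Choose $n$ and $P$ as in the proof of Theorem~\ref{thm:main}.
Before step $n$ the flag of $P$ is $0$, and the two versions of $J$ agree.
That proof therefore establishes~\eqref{eq:rest} for the state $\sigma$ in which $P$ makes the failing check, where $r$ is the code remaining at that point.

If $r$ is empty, the failing check is $\fin_b$, contrary to~\eqref{eq:rest}.
Otherwise $r$ is a sequence of total statements, so $\trans(r)$ has an execution from $\sigma$.
The check of the first statement is false in $\sigma$, so this execution sets $\cll$ to $1$.
Nothing resets the flag, which again contradicts~\eqref{eq:rest}.
\end{proof}

\end{document}
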